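# Zero-Sum Stability Budgets in Transient Frequency Control: Converse Theorems and a Sharp Overdraft Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far one can relax the budget condition with which Yuan, Zhao and Cortés delimit the search space of a learned frequency controller. We consider nonlinear swing dynamics on any connected lossless network with constant injections and an input at every bus. If the budgets may sum to a positive amount near even one state of the certified region, the enlarged space contains a distributed Lipschitz controller with a periodic orbit. When controllers must keep a small damping margin $\varepsilon$ and a dead zone of small half-width $h$, an overdraft of order $\varepsilon+h^3$ produces such an orbit. An explicit local rule shows that this order is sharp, up to network-dependent constants. We also show that budgets are the only convex pointwise relaxation of the earlier bus-by-bus condition at states with frequency deviations of both signs: a relaxation that lets the energy increase near such a state contains a possibly centralized controller with a periodic orbit. An example shows that the restriction on signs cannot be dropped.

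*Keywords:* Distributed Control; Power Systems; Converse Theorems; Dissipativity.

## 1. Introduction

A learned frequency controller is usually made trustworthy by confining its training to policies that are all stabilizing. A larger search space can contain better controllers, and successive designs have enlarged it. This paper asks where that process must stop.

### Literature Review

Swing dynamics remain stable if each input is a decreasing function of the local frequency deviation [2], or if it merely opposes that deviation [3]. Both conditions imply a bus-by-bus inequality, under which no controller supplies more energy than its own bus dissipates. Yuan, Zhao and Cortés [1] let the buses trade this allowance through *budgets* that sum to zero, and combine them with a dead zone and a safety constraint. Budgets are akin to the neutral supply functions of dissipativity theory [4, 5]. Recent work treats decentralized certificates for converter-dominated grids [6] and the conservatism caused by limited information [7]. To our knowledge, no necessity result is known for the budget condition.

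The closest results are the converse passivity theorems [8, 9]. They say, roughly, that a system which is stable against every passive environment is itself passive, and their proofs are free to choose a dynamic environment. Here the network is fixed, and the destabilizing element must be a memoryless Lipschitz feedback with a dead zone.

We borrow several ideas. Worst-case periodic motions are familiar from absolute stability [10]. The link between lossless controllability and uniqueness of storage functions goes back to Willems [4]. Holding a mass at the moment it stops is the latching technique of Budal and Falnes for wave energy converters, see [11]. Cross terms in power system energy functions are used in, e.g., [12].

### Statement of Contributions

We first show that the zero-sum rule of [1] cannot be relaxed near any state of the certified region, even for distributed controllers (Theorem 4.2). Fixing a damping margin $\varepsilon$ and a dead zone of half-width $h$ leaves room for an overdraft of order at most $\varepsilon+h^3$. A local rule attains this order and enlarges the search space of [1] (Theorem 4.3).

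We then show that, at states with deviations of both signs, the bus-by-bus condition has no convex relaxation beyond budgets (Theorem 5.3). The proof establishes that latching alone connects any two such states of equal energy in the certified region. Near states where all buses deviate together, other relaxations exist (Proposition 5.4).

The negative results exhibit periodic orbits of the nonlinear model, so no other choice of Lyapunov function can circumvent them. Below an explicit energy level, the oscillating controllers also satisfy the safety constraint of [1]. We do not claim that the orbits are attracting.

## 2. Preliminaries

### 2.1. Notations

We write $a_+=\max\{a,0\}$, $e_i$ for the $i$-th unit vector, and $\mathbf 1$ for the vector of ones. A closed $C^1$ curve is *embedded* if it is injective over one period and its derivative never vanishes. A $C^1$ periodic function of time is then a Lipschitz function of the point on the curve, and so extends to a Lipschitz function on the ambient space.

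### 2.2. Power network dynamics

The network is a connected graph $(\mathcal I,\mathcal E)$ with $n\ge2$ buses, $m$ lines and incidence matrix $B$. The diagonal matrices $M$, $D$, $Y_b$ of inertias, damping coefficients and susceptances are positive definite. Injections are constant. As in [1], we assume an equilibrium whose line angles $\lambda^\infty\in\operatorname{Range}(B^\top)$ lie in $\Gamma=(-\pi/2,\pi/2)^m$.

We measure the frequencies $\omega$ from their common equilibrium value. The state $x=(\lambda,\omega)$ obeys

$$
\dot\lambda=B^\top\omega,\qquad M\dot\omega=-D\omega-F(\lambda)+u, \tag{1}
$$

where $F(\lambda)=BY_b(\sin\lambda-\sin\lambda^\infty)$, so that $\mathbf 1^\top F=0$. The energy function is

$$
V=\tfrac12\omega^\top M\omega+U(\lambda),\qquad U(\lambda)=\sum_k[Y_b]_{kk}\int_{\lambda_k^\infty}^{\lambda_k}(\sin r-\sin\lambda_k^\infty)\,dr,
$$

and $\dot V=\omega^\top(u-D\omega)$. Let $c=\min_{\partial\Gamma}U>0$, fix $\beta>1$, and define

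$$
\mathcal J=\{x:\lambda\in\overline\Gamma,\ V\le c\},\qquad
\mathcal X=\{x:\lambda\in\Gamma\cap\operatorname{Range}(B^\top),\ V<c/\beta\}.
$$

Up to its boundary, $\mathcal X$ is the region certified in [1]. A state is *mixed* if $\omega_i\omega_j<0$ for some $i,j$. It is *coherent* if all $\omega_i$ are positive or all are negative.

We also write $\lambda=\lambda^\infty+B^\top\theta$ with $\dot\theta=\omega$, and regard $U$ and $F$ as functions of those $\theta$ for which $\lambda\in\Gamma$. Then $F=\nabla U$. The Hessian $H$ of $U$ is a weighted Laplacian with kernel $\mathbb R\mathbf 1$, and $H_{ij}<0$ on every line. For $0<E<c$, the set $\{U\le E\}$ is convex and compact modulo $\mathbf 1$, and $F$ vanishes on it only where $U=0$.

Every twice differentiable curve $\theta(t)$ solves (1) for the input $u=M\ddot\theta+D\dot\theta+F$. We call $M\dot\omega=-F$ the *conservative flow*. It preserves $V$ and is reversible under $\omega\mapsto-\omega$.

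## 3. Problem Formulation

A *policy* is a locally Lipschitz map $u:\mathbb R^{m+n}\to\mathbb R^n$. It is *distributed* if $u_i$ depends only on the vector $\pi_i(x)$ formed by $\omega_i$, the neighboring frequencies and the incident line angles. A policy *oscillates* if the closed loop has a nonconstant periodic orbit in $\mathcal X$. A set of policies is *sound* if, under each of them, every trajectory from $\mathcal X$ converges to $(\lambda^\infty,0)$.

The bus-by-bus condition requires $u(x)\in\mathcal D(x)$, where

$$
\mathcal D(x)=\{u:\ \omega_iu_i<D_i\omega_i^2\text{ if }\omega_i\ne0,\quad u_i=0\text{ if }\omega_i=0\}.
$$

The budget condition of [1] requires $\omega_iu_i\le\tilde D_i\omega_i^2+b_i$, with $0<\tilde D_i<D_i$ and $\sum_ib_i=0$. In the design of [1], inputs and budgets also vanish in a dead zone.

To relax the zero-sum rule, call a continuous function $\delta:\mathbb R^{m+n}\to\mathbb R_{\ge0}$ an *overdraft*. For $0<\varepsilon<D_{\min}:=\min_iD_i$ and $h>0$, let $\mathcal P(\varepsilon,h,\delta)$ be the set of policies such that $u_i=0$ whenever $|\omega_i|\le h$, and

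$$
\sum_{i:\,|\omega_i|>h}\big(\omega_iu_i(x)-(D_i-\varepsilon)\omega_i^2\big)\le\delta(x)\qquad\text{for all }x. \tag{2}
$$

Thus (2) says that there exist budgets, vanishing in the dead zone, with $\sum_ib_i\le\delta(x)$. The set $\mathcal P(\varepsilon,h,0)$ is sound by [1, Lemma 4.2]. It contains the policies of [1, Theorem 4.4] with $\tilde D_i=D_i-\varepsilon$ and thresholds $\pm h$.

We ask two questions. First, how large is

$$
s^*(\delta;\varepsilon,h)=\sup\{s\ge0:\ \mathcal P(\varepsilon,h,s\delta)\text{ is sound}\}\,?
$$

Second, can $\mathcal D$ be soundly enlarged in any way other than by budgets?

Frequency safety can be handled separately. Given limits $\underline\omega_i<0<\overline\omega_i$, let $E_{\rm safe}=\frac12\min_iM_i\min\{\underline\omega_i^2,\overline\omega_i^2\}$. With $q_i=D_i\omega_i+F_i$ and linear class-$\mathcal K$ functions of slope $\alpha$, the safety constraint of [1, Lemma 4.1] reads

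$$
u_i\le q_i+\alpha\frac{\overline\omega_i-\omega_i}{\omega_i-h}\ \text{ if }\omega_i>h,\qquad
u_i\ge q_i+\alpha\frac{\underline\omega_i-\omega_i}{-h-\omega_i}\ \text{ if }\omega_i<-h. \tag{3}
$$

**Lemma 3.1** *(Adding the safety constraint):* Let $u$ be a policy with $u_i=0$ for $|\omega_i|\le h$, where $h<\min_i\min\{\overline\omega_i,-\underline\omega_i\}$, and let $E'<E_{\rm safe}$. For large $\alpha$, there is a policy $\hat u$ with the same dead zone that satisfies (3), obeys $\omega_i\hat u_i\le\omega_iu_i$ everywhere, and equals $u$ on $\mathcal J\cap\{V\le E'\}$. It is distributed if $u$ is.

*Proof.* Clip each $u_i$ at the bound in (3). The bounds diverge as $|\omega_i|\downarrow h$, so the result is locally Lipschitz. On the compact set $\mathcal J\cap\{V\le E'\}$ the frequencies stay away from their limits, so the clipping is inactive there for large $\alpha$. ∎

## 4. Limits on the Total Budget

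In this section we bound $s^*$ from both sides. Constants may depend on the network, on $\beta$ and on the overdraft and state under consideration, but not on $\varepsilon$ or $h$.

### 4.1. Closed motions with small energy supply

Fix a smooth function $\rho:\mathbb R_{\ge0}\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Write $\rho_i=\rho(|\omega_i|/h)$. For $2\varepsilon<D_{\min}$, the baseline policy

$$
u_i^0=(D_i-2\varepsilon)\rho_i\,\omega_i
$$

belongs to $\mathcal P(\varepsilon,h,0)$ and nearly cancels the damping. The next result builds a closed motion that follows this baseline whenever some bus is near its dead zone.

**Lemma 4.1** *(Closed motion with small energy supply):* Let $\delta$ be an overdraft with $\delta(x^*)>0$ at some $x^*\in\mathcal X$, and let $E'>V(x^*)$. There are $C,h_0>0$ such that, for $\varepsilon,h\in(0,h_0)$ and $s=C(\varepsilon+h^3)$, system (1) has a periodic solution in $\mathcal X\cap\{V<E'\}$ with a $C^1$ input and the following properties.

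1. There is an open set $\mathcal T$ of times such that $u=u^0$ outside $\mathcal T$, and $\min_i|\omega_i|>3h$ on $\overline{\mathcal T}$.
2. $\dot V+\varepsilon\|\omega\|^2<s\delta(x)$ whenever $\min_i|\omega_i|>2h$.
3. For each line $k=(i,j)$, the closed curve $z_k=(\lambda_k,\omega_i,\omega_j)$ is embedded in $\mathbb R^3$.

If $x^*$ is coherent, one can take $s=C\varepsilon$.

*Proof.* *Step 1: a closed motion of constant energy.* Moving $x^*$ slightly, assume that its frequencies are nonzero and distinct. Set $E=V(x^*)$.

Call a state with $V=E$ a *crossing* of bus $i$ if $\omega_i=0$, $F_i\ne0$, and the other frequencies are nonzero and distinct. The conservative flow through a crossing changes the sign of $\omega_i$ from $\operatorname{sgn}F_i$ to $-\operatorname{sgn}F_i$ and preserves the other signs.

Let $U(\theta)<E$, $\sigma\in\{\pm1\}^n$ and $i\in\mathcal I$. Along the ray $\theta+r\sigma_ie_i$, $r\ge0$, the convex function $U$ reaches $E$ with positive slope. Hence there is a nonempty open set of points $\theta'$ with

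$$
U(\theta')<E,\qquad\sigma_iF_i(\theta')>0,\qquad\operatorname{sgn}(\theta'-\theta)=\sigma .
$$

Each such point carries a crossing of bus $i$ that is entered with frequency signs $\sigma$.

Start from $x^*$ and apply this to the negative buses one at a time. We obtain a chain of crossings after which all frequencies are positive. Next, start from $(\lambda^*,-\omega^*)$, make all frequencies negative in the same way, and reverse time. This gives a second chain, leading from positive frequencies to $x^*$. Shift its angles by a large multiple of $\mathbf 1$, which changes no state, so that the displacement from the end of the first chain to the start of the second is positive in every component.

We now have a cyclic list consisting of $x^*$ and crossings. For consecutive entries, three sign vectors agree: that of the frequencies on leaving the first, that of the displacement, and that of the frequencies on entering the second. If $x^*$ is coherent, we use the list consisting of $x^*$ alone, with displacement $\pm\mathbf 1$. The crossing angles were chosen from open sets, so we may assume that each $\lambda_k$ takes different values at different entries.

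Replace each entry by a short arc of the conservative flow centered at it, called a *window*. Take the windows so short that:

- the agreement of signs persists between their endpoints;
- each $\lambda_k$ has nonzero derivative on every window, and disjoint ranges on different windows;
- on the window of a crossing of bus $i$, neither $F_i$ nor any $\omega_j$ with $j\ne i$ vanishes;
- on the window of $x^*$, no frequency vanishes and $\delta>0$.

Join each window to the next by a smooth path $\theta(r)$, $r\in[0,1]$, that lies in $\{U<E\}$, is tangent to both windows, and has $d\theta_i/dr\neq0$ for all $i$ and $r$. Since $\{U<E\}$ is open and convex, it suffices to bend the straight segment near its ends. Any profile $\tilde E(r)>U(\theta(r))$ is realized as the value of $V$ by traversing the path at the speed

$$
\dot r=\left(\frac{2(\tilde E(r)-U(\theta(r)))}{(d\theta/dr)^\top M\,(d\theta/dr)}\right)^{1/2}. \tag{4}
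$$

*Step 2: the energy balance.* Go around the list, starting with energy $E$ at the beginning of the window of $x^*$. Replace each window by the trajectory of $u^0$ with the same duration, initial angles and initial direction of $\omega$, and with the energy at which we arrive.

Since $u^0-D\omega=O(\varepsilon+h)$, this trajectory is $C^1$-close to the window when $\varepsilon$, $h$ and the energy deficit are small. Only the crossing bus can have $|\omega_i|<2h$. It does so for a time $O(h)$, because $|\dot\omega_i|$ is bounded below. Moreover,

$$
0\le-\dot V\le2\varepsilon\|\omega\|^2+\sum_{i:\,|\omega_i|<2h}4D_ih^2 .
$$

A window therefore loses energy $O(\varepsilon+h^3)$, and the window of $x^*$ loses $O(\varepsilon)$.

Adjust the following path by a small cubic polynomial to match the new endpoint and direction. For profiles near $E$, the quantities $\dot r$ and $|\omega_i|$ on all paths lie between positive constants. Traverse each path with the profile $\tilde E(0)-a\varepsilon r$, where the constant $a$ is so large that $\dot V<-\varepsilon\|\omega\|^2$. The total loss $\Lambda$ around the list is $O(\varepsilon+h^3)$, and it is $O(\varepsilon)$ in the coherent case.

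On the last path, add $\Lambda\zeta(r)$ to the profile. Here $\zeta$ is a fixed smooth function increasing from $0$ to $1$, with $\zeta'$ supported in a final portion of the path on which $\delta$ is bounded below by a positive constant. The motion now closes up, and $\Lambda\zeta'\dot r\le s\delta$ for a suitable $C$. Property 2 holds on the paths. It also holds on the windows, where $\dot V=-2\varepsilon\|\omega\|^2$ whenever $\min_i|\omega_i|>2h$.

Let $\mathcal T$ consist of the time intervals of the paths, extended slightly into the windows. Property 1 holds for small $h$. The acceleration may jump at the junctions, which lie in $\mathcal T$, so we mollify $\theta(t)$ near them. The strict inequality in property 2 survives, because $\dot V=\omega^\top(M\dot\omega+F)$ is affine in the acceleration.

*Step 3: general position.* Outside $\mathcal T$, each $z_k$ is injective with nonzero derivative, by the choice of the windows. Property 3 can therefore fail only in three ways:

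- $\dot z_k(t)=0$ for some $t\in\mathcal T$;
- for some $t\in\mathcal T$, the point $z_k(t)$ lies on one of the arcs traced outside $\mathcal T$;
- $z_k(t)=z_k(t')$ for distinct $t,t'\in\mathcal T$.

The first two are conditions of codimension $3$ and $2$ on the jet of $\theta$ at one time. The third has codimension $3$ on a pair of jets at two times. By the jet and multijet transversality theorems [13, Ch. II, §4], a residual set of smooth maps $\theta|_{\mathcal T}$, in the Whitney topology, avoids any finite family of submanifolds whose codimension exceeds the number of time variables.

Choose such a map so close to the present one that the difference extends by zero to a $C^3$-small function. Properties 1 and 2 persist, and property 3 holds. ∎

### 4.2. A distributed oscillating policy

It remains to generate this motion by local feedback while respecting (2) at every state. A bus cannot observe whether the whole network is on the orbit. We compensate by having each bus outside its dead zone brake when its own measurements are inconsistent with the orbit.

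**Theorem 4.2** *(The zero-sum rule cannot be relaxed):* Let $\delta$ be an overdraft with $\delta(x^*)>0$ at some $x^*\in\mathcal X$. There are $C,h_0>0$ such that the following holds for all $\varepsilon,h\in(0,h_0)$.

1. $\mathcal P(\varepsilon,h,C(\varepsilon+h^3)\delta)$ contains a distributed policy that oscillates.
2. If $x^*$ is coherent, so does $\mathcal P(\varepsilon,h,C\varepsilon\delta)$.
3. If $V(x^*)<E_{\rm safe}$, these policies can be chosen to satisfy (3) for some $\alpha>0$.

*Proof.* Take $s$, $\mathcal T$ and the solution $(x(t),u(t))$ from Lemma 4.1. By property 3, each closed curve $\pi_i(x(t))$ is embedded. Hence $u_i(t)-u_i^0(x(t))=v_i(\pi_i(x(t)))$ for some Lipschitz function $v_i$.

This difference vanishes outside $\mathcal T$, so we may multiply $v_i$ by a cutoff equal to $1$ on $\pi_i(x(\overline{\mathcal T}))$. By property 1, we can thus arrange that $\operatorname{supp}v_i$ is compact, lies in $\{|\omega_i|>2h\}$, and contains $\pi_i(x(t))$ only if $\min_j|\omega_j(t)|>2h$.

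Let $d_i(x)$ be the distance from $\pi_i(x)$ to the curve $\pi_i(x(\cdot))$, truncated at $1$. For $K>0$, define

$$
u_i(x)=u_i^0(x)+v_i(\pi_i(x))-K\,d_i(x)\,\rho_i\operatorname{sgn}\omega_i. \tag{5}
$$

This policy is Lipschitz and distributed, vanishes in the dead zone, and has $x(t)$ as an orbit. We show that for large $K$ it satisfies (2) with overdraft $s\delta$.

The left side of (2) equals

$$
L_0(x)+\sum_i\omega_iv_i-K\sum_id_i\rho_i|\omega_i|,
$$

where $L_0\le0$ is its value for $u^0$. Suppose that this exceeds $s\delta$ at states $x^K$, along a sequence $K\to\infty$. Then $\sum_i\omega_iv_i>0$ at $x^K$. Passing to a subsequence, $\pi_i(x^K)$ converges in $\operatorname{supp}v_i$ for some fixed $i$. Since $\sum_j\omega_jv_j$ is bounded,

$$
d_j\rho_j|\omega_j|\to0\quad\text{along }x^K,\qquad\text{for every }j. \tag{6}
$$

It follows that $d_i(x^K)\to0$. So $\pi_i(x^K)\to\pi_i(x(t))$ for a time $t$ with $\min_j|\omega_j(t)|>2h$.

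Let $k=(i,j)$ be a line. Then $\omega_j^K\to\omega_j(t)$, and (6) gives $d_j(x^K)\to0$. Thus $\pi_j(x^K)$ is bounded, and each of its limit points has the form $\pi_j(x(t'))$ with $z_k(t')=z_k(t)$. Property 3 forces $t'=t$ modulo the period.

Repeating this argument across the connected graph gives $x^K\to x(t)$. The function $L_0+\sum_i\omega_iv_i$ is continuous near $x(t)$, and its value at $x(t)$ is $\dot V+\varepsilon\|\omega\|^2<s\delta(x(t))$. This contradicts the choice of $x^K$ and proves statements 1 and 2.

For statement 3, take $E'<E_{\rm safe}$ in Lemma 4.1 and apply Lemma 3.1. ∎

In particular, [1, Lemma 4.2] becomes false if $\sum_ib_i=0$ is replaced by $\sum_ib_i\le\delta(x)$, for any overdraft that does not vanish identically on $\mathcal X$. Indeed, that lemma allows all $\varepsilon$ and $h$, and we may choose them so that $C(\varepsilon+h^3)\le1$. The conclusion concerns the condition over all budget assignments. One particular assignment mechanism may tolerate more.

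### 4.3. A matching relaxation

The cubic term in Theorem 4.2 corresponds to a real allowance. Two neighbors can deviate in opposite directions only for a limited time before one of them must enter its dead zone, where its damping is not cancelled. Define

$$
Q(x)=\sum_{(i,j)\in\mathcal E}(-\omega_i\omega_j)_+,
$$

with each line counted once.

**Theorem 4.3** *(Sharp order of the admissible overdraft):* There is $c_0>0$ such that $\mathcal P(\varepsilon,h,c_0(\varepsilon+h^3)Q)$ is sound for all $\varepsilon\in(0,D_{\min})$ and $h\in(0,1]$. Consequently,

$$
s^*(Q;\varepsilon,h)=\Theta(\varepsilon+h^3)\qquad\text{as }\varepsilon,h\to0 .
$$

*Proof.* Let $\psi_i$ be the cube of the projection of $\omega_i$ onto $[-h,h]$, and set

$$
G=\sum_i\psi_i\,[B(\lambda-\lambda^\infty)]_i,\qquad I=\sum_{i:\,|\omega_i|\le h}\omega_i^2 .
$$

Let $\Delta$ be the maximum degree. Let $\Omega$ and $A$ be upper bounds on $\mathcal J$ for all $|\omega_i|$ and all $|D_i\omega_i+F_i|/M_i$, respectively. On $\mathcal J$ we have $|[B(\lambda-\lambda^\infty)]_i|\le\pi\Delta$, and hence $|G|\le n\pi\Delta$.

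The quantity $\psi_i$ changes only inside the dead zone, where $u_i=0$. So, along a trajectory in $\mathcal J$ and for almost all $t$,

$$
\dot G\ge S-3\pi\Delta A\,I,\qquad S=\sum_{(i,j)\in\mathcal E}(\psi_i-\psi_j)(\omega_i-\omega_j).
$$

Every term of $S$ is nonnegative. Consider a line with $\omega_i\omega_j<0$. If one end is outside the dead zone, then $|\psi_i-\psi_j|\ge h^3$ and $|\omega_i\omega_j|\le\Omega|\omega_i-\omega_j|$. If both ends are inside, we use $h^3|\omega_i\omega_j|\le(\omega_i^2+\omega_j^2)/2$. Summing gives $h^3Q\le\Omega S+\Delta I/2$, and therefore

$$
\dot G\ge\frac{h^3}{\Omega}Q-A_1I,\qquad A_1=3\pi\Delta A+\frac{\Delta}{2\Omega}.
$$

For a policy in $\mathcal P(\varepsilon,h,sQ)$, inequality (2) gives

$$
\dot V\le-\frac\varepsilon2\|\omega\|^2-\frac{D_{\min}}2I+sQ .
$$

Choose $\eta>0$ with $\eta A_1\le D_{\min}/2$ and $2\eta n\pi\Delta<c-c/\beta$. Since $Q\le\Delta\|\omega\|^2/2$, every $s\le\varepsilon/(2\Delta)+\eta h^3/\Omega$ yields

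$$
\frac{d}{dt}(V-\eta G)\le-\frac\varepsilon4\|\omega\|^2 .
$$

A trajectory from $\mathcal X$ thus satisfies $V\le c/\beta+2\eta n\pi\Delta<c$. It remains in $\mathcal J$ and has $\int_0^\infty\|\omega\|^2dt<\infty$. As $\dot\omega$ is bounded, $\omega\to0$. The input is then eventually zero, and LaSalle's principle gives convergence to $(\lambda^\infty,0)$.

The upper bound on $s^*$ follows from Theorem 4.2. ∎

This relaxation is local. With $s=c_0(\varepsilon+h^3)$, each bus outside its dead zone may add $\frac s2\sum_j(-\omega_i\omega_j)_+$, summed over its neighbors $j$, to the budget it receives in [1, Proposition 4.3]. By statement 2 of Theorem 4.2, a narrow dead zone provides no such allowance at coherent states.

## 5. Uniqueness of the Budget Relaxation

Section 4 starts from a search space that already allows all zero-sum budgets. One could instead start from $\mathcal D$ and enlarge it in another direction, for instance by means of a learned Lyapunov function. We show that this is impossible at mixed states. The difficulty is that the controllers can no longer exchange energy through budgets.

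### 5.1. Moving energy by latching

A *latched motion* is a continuous curve $x(t)$ made of finitely many arcs. On each arc, some buses are held at $\omega_i=0$ and the others obey $M_j\dot\omega_j=-F_j$. Latched motions conserve $V$, and their time reversals are latched motions.

**Lemma 5.1** *(Latching connects rest states):* Let $0<E<c$ and $\Sigma=\{\theta:U(\theta)=E\}$. Any two states with $\omega=0$ and angles in $\Sigma$ are joined by a latched motion.

*Proof.* Write $\theta\sim\theta'$ if the corresponding rest states are joined. By reversibility, this is an equivalence relation. Let $\Sigma^\circ$ be the part of $\Sigma$ where every $F_i$ is nonzero.

*Step 1: two moves.* Let $\theta\in\Sigma$ with $F_i(\theta)\ne0$. Released alone, bus $i$ swings in a strictly convex potential. It stops at the other point $R_i\theta$ of $\Sigma$ on its coordinate line, where $F_i$ has the opposite sign. Thus $\theta\sim R_i\theta$. If $\mu>0$ is a lower bound for $H_{ii}$ on $\{U\le E\}$, then

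$$
\|R_i\theta-\theta\|\le2|F_i(\theta)|/\mu. \tag{7}
$$

For the second move, let $j$ be a neighbor of $i$. Let bus $i$ swing to $R_i\theta$ and back, and release bus $j$ a short time $\tau$ before bus $i$ would stop at $\theta$. Put $t=0$ at this release and let $y$ be the displacement from $\theta$. With $F$ and $H$ evaluated at $\theta$, we have on $[0,2\tau]$

$$
\omega_i=\frac{F_i(\tau-t)}{M_i}+O(\tau^3),\quad
y_i=-\frac{F_i(\tau-t)^2}{2M_i}+O(\tau^4),\quad
y_j=-\frac{F_jt^2}{2M_j}+O(\tau^4). \tag{8}
$$

Bus $i$ stops at a time $t_\tau=\tau+O(\tau^3)$ that depends continuously on $\tau$. We latch it there, and then latch bus $j$ at either of its turning points.

*Step 2: every class meets $\Sigma^\circ$.* Let $\theta\in\Sigma\setminus\Sigma^\circ$. Since $F\ne0$ and the graph is connected, some line $(i,j)$ has $F_i\ne0=F_j$. During the second move, $M_j\dot\omega_j=-H_{ij}y_i+O(\tau^4)$, so

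$$
\omega_j(t_\tau)=\frac{H_{ij}F_i}{6M_iM_j}\tau^3+O(\tau^5)\ne0 .
$$

Bus $j$ then performs a nontrivial oscillation whose amplitude tends to zero with $\tau$. At its turning points $F_j\ne0$. For small $\tau$, the components of $F$ that were nonzero remain so. Repeating this move leads to $\Sigma^\circ$.

*Step 3: classes are open in $\Sigma^\circ$.* Let $\theta\in\Sigma^\circ$ and let $(i,j)$ be a line. Near $\theta$, the points of $\Sigma$ that differ from $\theta$ only in coordinates $i$ and $j$ form an arc parameterized by $y_i$. It is an integral curve of the vector field $X_{ij}=F_je_i-F_ie_j$.

During the second move, consider $g=\frac12M_i\omega_i^2+U(\theta+y_ie_i)$. We have $g(0)=E$ and, by (8),

$$
\dot g=\omega_i\big[F_i(\theta+y_ie_i)-F_i(\theta+y)\big]
=\frac{H_{ij}F_iF_j}{2M_iM_j}(\tau-t)t^2+O(\tau^5).
$$

Integrate up to $t_\tau$, where $\omega_i=0$. Since $F_i\ne0$, this gives

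$$
y_i(t_\tau)=\frac{H_{ij}F_j}{24M_iM_j}\tau^4+O(\tau^6). \tag{9}
$$

By conservation of energy, the point of the arc with this value of $y_i$ is a turning point of bus $j$. As $\tau$ varies, we therefore reach a one-sided neighborhood of $\theta$ in the arc, in the direction $H_{ij}X_{ij}$. Exchanging $i$ and $j$ gives the other side, because $X_{ji}=-X_{ij}$.

Hence the flow of $X_{ij}$ preserves classes as long as it stays in $\Sigma^\circ$. The $n-1$ vectors $X_{ij}$ of a spanning tree are linearly independent, as one sees by removing leaves. They therefore span the tangent space of $\Sigma$. By the inverse function theorem, compositions of their flows cover a neighborhood of $\theta$ in $\Sigma$. Each connected component of $\Sigma^\circ$ thus lies in one class.

*Step 4: passing between components.* If $n=2$, then $\Sigma=\Sigma^\circ$ consists of two lines parallel to $\mathbf 1$, which $R_1$ exchanges.

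Let $n\ge3$. Then $\Sigma$ is connected, being the product of $\mathbb R\mathbf 1$ and the boundary of a convex body of dimension $n-1\geq2$. Suppose that $F_i$ vanishes at a point of $\Sigma$ for all $i$ in a set $N$ of one or two indices. The gradients $F$ and $He_i$, $i\in N$, are then linearly independent. Indeed, let $aF+Hz=0$ with $z$ supported on $N$. Then $z^\top Hz=0$, so $z\in\mathbb R\mathbf 1$. This forces $z=0$, and then $a=0$.

The walls $\Sigma\cap\{F_i=0\}$ are therefore hypersurfaces of $\Sigma$, and their pairwise intersections have codimension two. Any two points of $\Sigma^\circ$ are joined by a path that avoids these intersections and crosses walls finitely often. Near a crossing of the wall $F_i=0$, the set $\Sigma^\circ$ has two connected sides. By (7), $R_i$ maps points close to the crossing from one side to the other. So $\Sigma^\circ$ lies in one class, and Step 2 completes the proof. ∎

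**Proposition 5.2** *(Latching connects mixed states):* Any two mixed states of $\mathcal X$ with equal energy are joined by a latched motion.

*Proof.* By Lemma 5.1 and reversibility, it suffices to bring a mixed state of energy $E$ to rest. Latch each bus permanently when its frequency first vanishes. Suppose that some buses are never latched.

After the last latching, the remaining angles are strictly monotone. They are also bounded: angle differences are bounded, and either some bus is latched or two buses move in opposite directions. Hence $\theta(t)$ converges to some $\bar\theta$. Since $\dot\omega$ is bounded, $\omega\to0$. It follows that $U(\bar\theta)=E$ and that $F_j(\bar\theta)=0$ for every free bus $j$.

By convexity, $\bar\theta$ minimizes $U$ over the free coordinates. This contradicts $U(\theta(t))<E$. ∎

### 5.2. Relaxations at mixed states

Inputs in $\mathcal D$ can imitate a latched motion, by nearly cancelling the damping of the free buses and braking the latched ones strongly. An input that increases the energy can then pay for the small losses.

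**Theorem 5.3** *(Budgets are the only convex relaxation at mixed states):* For each $x$, let $\mathcal U(x)\subseteq\mathbb R^n$ be a convex set containing $\mathcal D(x)$. Let $x^*\in\mathcal X$ be mixed. Suppose that some $u^*$ belongs to $\mathcal U(x)$ for all $x$ near $x^*$, and that

$$
\omega^{*\top}u^*>\omega^{*\top}D\omega^* .
$$

Then some policy with a dead zone and with $u(x)\in\mathcal U(x)$ for all $x$ oscillates. If $V(x^*)<E_{\rm safe}$, it can be chosen to satisfy (3) for some $\alpha>0$. The policy need not be distributed.

*Proof.* Moving $x^*$ slightly, assume that no $\omega_i^*$ vanishes, and set $E=V(x^*)$. Choose a small open neighborhood $\mathcal O\subset\mathcal J\cap\{V<c/\beta\}$ of $x^*$ on which $u^*\in\mathcal U(x)$, the input $u^*$ gives $\dot V>0$, and the frequencies keep their signs and stay away from zero. Some line $k$ has ends of opposite signs, so $\dot\lambda_k$ has a fixed nonzero sign in $\mathcal O$.

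*Step 1: a nominal loop.* From $x^*$, apply $u^*$ briefly and then apply $u=0$ until $V$ returns to $E$. If the first phase is short enough, this arc $\mathcal A$ stays in $\mathcal O$. It ends at a mixed state $x'\ne x^*$.

Proposition 5.2 gives a latched motion from $x'$ to $x^*$. Shorten it so that it visits each of these two states only once. It meets $\mathcal A$ only at the endpoints, since $V>E$ in the interior of $\mathcal A$. Together the two pieces form a loop.

Choose closed time intervals $I_1\subset I_2$, both neighborhoods of the time interval of $\mathcal A$, such that the loop lies in $\mathcal O$ during $I_2$. Take $I_1$ so small that the part of the loop traced during $I_1$ has positive distance from the part traced outside $I_2$. Fix also a closed interval $I_0$ in the interior of the phase $u=0$, and put the time origin at its end.

*Step 2: approximation.* Start from the nominal initial state and apply

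$$
u_i=(1-\chi(t))\,\kappa_i(t)\rho_i\omega_i+\chi(t)u_i^*,\qquad\kappa_i\le D_i-\varepsilon,\quad0\le\chi\le1. \tag{10}
$$

Set $\chi=1$ during the first phase of $\mathcal A$ and $\chi=0$ otherwise. Set $\kappa_i=0$ during $\mathcal A$. During the latched motion, set $\kappa_i=D_i-\varepsilon$ for free buses and $\kappa_i=-K$ for latched buses.

On an arc beginning at time $t_0$, a latched bus satisfies

$$
|\omega_i(t)|\le\max\{|\omega_i(t_0)|,\ 2h,\ \sup|F_i|/K\}.
$$

The free buses obey the conservative equations up to an error $O(\varepsilon+h)$. Gronwall's inequality, applied arc by arc, shows that the solution converges uniformly to the nominal loop as $\varepsilon,h,1/K\to0$. For fixed values of these parameters, smoothing the jumps of $\kappa$ and $\chi$ on short intervals changes the solution arbitrarily little. We keep $\chi$ supported in $I_1$, and $\kappa=\chi=0$ near $I_0$.

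On $I_0$, both the approximate and the nominal solution are unforced. Interpolate there from the first to the second, applying a fixed smooth cutoff to their angle trajectories, normalized modulo $\mathbf 1$ to be close. The required input tends to zero with the approximation error. As the frequencies stay away from zero on $I_0$, this input again has the form (10). We obtain a smooth periodic solution in $\mathcal X$, as close to the nominal loop as desired.

*Step 3: realization by feedback.* Outside $I_1$ we have $\dot V\le-\varepsilon\|\omega\|^2$. There, $\omega$ and $\dot\omega$ cannot vanish together, since this would give $F=0$ and $V=0$. Hence $V$ is strictly decreasing and $\dot x\ne0$ outside $I_1$. During $I_2$, the derivative $\dot\lambda_k$ has a fixed nonzero sign. For a close enough approximation, the parts traced during $I_1$ and outside $I_2$ are disjoint. These three facts show that the orbit is embedded.

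We can therefore extend $\kappa_i$ and $\chi$ to Lipschitz functions of $x$, preserving the bounds in (10), with $\chi$ supported in $\mathcal O$. The vector $(\kappa_i\rho_i\omega_i)_i$ lies in $\mathcal D(x)$. By convexity, (10) defines a policy with values in $\mathcal U(x)$, and this policy oscillates.

If $E<E_{\rm safe}$, keep $\mathcal O$ and the orbit inside $\{V\le E'\}$ for some $E'<E_{\rm safe}$, and apply Lemma 3.1. The clipping acts only outside $\mathcal O$, where it preserves membership in $\mathcal D(x)$. ∎

Thus a sound convex enlargement of $\mathcal D$ can offer an input throughout a neighborhood of a mixed state only if $\omega^\top u\le\omega^\top D\omega$ at that state. This is the budget condition in the limit $\tilde D\to D$.

### 5.3. Relaxations at coherent states

Latching requires a bus to stop, which need not happen when all buses deviate together. The total momentum then provides a second invariant.

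**Proposition 5.4** *(The mixed-sign hypothesis is needed):* On every network there are convex sets $\mathcal U(x)\supseteq\mathcal D(x)$ that define a sound set of policies, and yet contain an input with $\dot V>0$ throughout a neighborhood of some coherent state of $\mathcal X$.

*Proof.* Let $P=\mathbf 1^\top M\omega$, $M'=\sum_iM_i-\min_iM_i$ and $Z=(P^2-2M'V)_+$.

Every state of $\mathcal J$ with $Z>0$ is coherent. Indeed, if $P>0$ and $\omega_j\le0$, then $P\le\sum_{i\ne j}M_i\omega_i\le\sqrt{2M'V}$ by the Cauchy–Schwarz inequality. The case $P<0$ is symmetric.

Choose $\eta>0$ such that $4\eta M'Z\le1/2$ and $\eta Z^2<c-c/\beta$ on $\mathcal J$. Put $W=V+\eta Z^2$. Since $\dot P=\mathbf 1^\top(u-D\omega)$,

$$
\dot W=a^\top(u-D\omega),\qquad a=(1-4\eta M'Z)\,\omega+4\eta ZP\,\mathbf 1 .
$$

On $\mathcal J$, each $a_i$ has the sign of $\omega_i$. Let $\mathcal U(x)=\{u:a^\top(u-D\omega)<0\}$ if $x\in\mathcal J$ and $Z>0$, and let $\mathcal U(x)=\mathcal D(x)$ otherwise. These sets are convex and contain $\mathcal D(x)$.

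Under any policy with values in $\mathcal U$, we have $\dot W\le0$ on $\mathcal J$, with equality only if $\omega=0$, in which case $u=0$. Trajectories from $\mathcal X$ satisfy $V\le W\le W(x(0))<c$, and they converge by LaSalle's principle.

Finally, $Z>0$ near $(\lambda^\infty,r\mathbf 1)$ for small $r\ne0$. At a nearby state with $\omega\notin\mathbb R\mathbf 1$, the vectors $a$ and $\omega$ are linearly independent. So some $u^*$ satisfies $a^\top(u^*-D\omega)<0<\omega^\top(u^*-D\omega)$, and both inequalities persist in a neighborhood. ∎

## 6. Case Study

We compute the cubic term for two identical buses, with scalar inertia $M$ and damping $D$, line susceptance $b$, and $\lambda^\infty=0$. For $\{i,j\}=\{1,2\}$, consider

$$
u_i=\rho_i\Big[(D-\varepsilon)\omega_i+\frac s2\operatorname{sgn}(\omega_i)\big(-\omega_j\operatorname{sgn}\omega_i\big)_+\Big].
$$

This policy belongs to $\mathcal P(\varepsilon,h,sQ)$. The plane $\omega_1=-\omega_2=\nu$ is invariant, and on it

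$$
\dot V=(s-2\varepsilon)\rho_1\nu^2-2D(1-\rho_1)\nu^2 .
$$

Start at rest at $\lambda=-\ell$, where $0<\ell<\pi/2$ and $1-\cos\ell<1/\beta$. Let $h\to0$ with $s-2\varepsilon=O(h^3)$. The motion up to the next rest converges to a conservative half swing, for which

$$
J=\int\nu^2dt=\frac12\int_{-\ell}^{\ell}\sqrt{b(\cos\lambda-\cos\ell)/M}\;d\lambda .
$$

Near both ends of the swing, $|\dot\nu|\to b\sin\ell/M$. With $\gamma=3\int_0^\infty(1-\rho(r))r^2dr$, the change in energy is

$$
(s-2\varepsilon)J-\frac{4\gamma DM}{3b\sin\ell}h^3+o(h^3).
$$

By the intermediate value theorem, this change vanishes for some

$$
s=2\varepsilon+\Big(\frac{4\gamma DM}{3bJ\sin\ell}+o(1)\Big)h^3 .
$$

The half swing then ends at $\lambda=\ell$, and by symmetry the motion is periodic. The factor $\gamma$ can be made arbitrarily close to $1$ by the choice of $\rho$.

## 7. Conclusions

For lossless, fully actuated swing networks, the zero-sum budget condition cannot be relaxed near any state of the certified region. A fixed margin and dead zone leave room for an overdraft of order $\varepsilon+h^3$ and no more. At mixed states, budgets also exhaust the sound convex relaxations of the bus-by-bus condition. A substantially different pointwise search space must therefore exploit coherent states or give up some of the policies now allowed. It remains open how the constants depend on the network size, and whether the policy in Theorem 5.3 can be made distributed when the constraints are themselves local.
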